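# The Price of Data That Anyone Can Resell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whoever buys a dataset can copy it and sell it again, and this is commonly expected to destroy its price. We determine when competition between the users of the data prevents the collapse. In our model, $N$ symmetric, risk-neutral and farsighted players trade whole copies of a dataset in public, random bilateral meetings. The seller has bargaining share $\theta\in(0,1)$, and trading stops after a long spell without a sale. For payoffs with a regular large-$N$ limit, we find a threshold. If at some stage a holder and a non-holder jointly earn more than they would under full diffusion, the data stops spreading at a positive fraction of the market and its first owner earns of order $N^\theta$. If they always earn less, and full diffusion never helps a holder, her profit stays bounded. Every regular zero-sum market is of the first kind, and asymptotically at most half of its players obtain the data. There, if the advantage of holding the data does not grow with diffusion, a ban on resale multiplies the profit from an initial block sale by at most $3+2\sqrt2$ in the limit. The results apply to the betting game of Casaburi, Piccioli and Vivo with Bayesian players. In its symmetric equilibrium, the rescaled profit from a single coin toss has no limit as $N\to\infty$.

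## I. Introduction

The seller of a physical good gives it up. The seller of a dataset keeps it, and each sale creates a second supplier with zero production cost. Arrow [1] observed that this threatens the existence of a market for information. Bargaining models have confirmed his concern. When every player can meet every other and buyers do not affect one another's payoffs, Markovian equilibrium prices tend to zero with the trading frictions as soon as two players hold the information. The first owner then earns at most its value to one buyer, however large the market [2–4].

Data, however, is often bought in order to beat other people. Casaburi, Piccioli and Vivo [5], building on [6], made this the basis of a pricing principle. Their $N$ players bet on a binary outcome and the winners share the pot. The seller's loss from a sale sets a minimum price, and the buyer's gain sets a maximum. They analyze one transaction, hidden from the other players, and list networks of sellers and buyers and aware opponents as open directions.

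In this paper we apply their principle to every transaction in a market where each buyer becomes a seller. The price bounds must then account for all the resales that a sale will set off. We solve this problem for a symmetric market in which whole copies are traded publicly and trading ends after a long quiet spell.

The outcome lies between exclusive use, which pays $O(1)$, and protected sales to the whole market, which can pay order $N$. Above an explicit threshold of rivalry, diffusion halts by itself and the owner earns order $N^\theta$, which is $\sqrt N$ when gains from trade are split equally. Regular zero-sum markets are always above the threshold, and the data asymptotically reaches at most half of their players. That rivalry can deter resale goes back to Muto [7]. To our knowledge the threshold, the scaling law, the one-half bound and the bound on the value of a resale ban are new.

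## II. The Model

There are $N\ge3$ risk-neutral players and one dataset. A player who has it is a *holder*, and the others are *outsiders*. We write $n$ for the number of holders and always put $k=N-n$.

- **(A1)** Initially the only holder is player P1. Every holder may sell complete copies and keeps her own.
- **(A2)** The data is read and used after trading has ended, so bargaining takes place under symmetric information. With $n$ final holders, each holder has expected payoff $a_n$ and each outsider $b_n$, excluding payments.
- **(A3)** At each meeting a holder and an outsider are drawn uniformly at random. With probability $\theta\in(0,1)$ the holder names a real price, and otherwise the outsider does. The other party accepts or refuses. All moves are public.
- **(A4)** Trading ends when everyone holds the data, or after $L$ consecutive meetings without a sale. Here $L=L(N)\ge N$ is a given integer.
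- **(A5)** Play follows a subgame-perfect equilibrium in which a pair with zero joint gain does not trade.

The *edge* of a holder is $g_n=a_n-b_n$. The mean payoff is $w_n=(na_n+kb_n)/N$, with $w_N=a_N$. The market is *zero-sum* if every $w_n$ vanishes. We ask two questions.

**Q1. How far does the data spread?**

**Q2. How much does its first owner earn?**

### A. Price bounds with resale

Let $A_{n,\ell}$ and $B_{n,\ell}$ be the continuation payoffs of a holder and an outsider when $\ell$ more failed meetings would end trading. Thus $A_{n,0}=a_n$ and $B_{n,0}=b_n$. Write $A_n=A_{n,L}$ and $B_n=B_{n,L}$, with $A_N=B_N=a_N$. After a sale both parties have value $A_{n+1}$, so the bounds of [5] become

$$\Psi_{\min}=A_{n,\ell-1}-A_{n+1},\qquad \Psi_{\max}=A_{n+1}-B_{n,\ell-1}.\tag{1}$$

We call $n<N$ a *barrier* if

$$a_n+b_n\ge 2A_{n+1},\tag{2}$$

and we also count $N$ as a barrier. Lemma V.1 shows that equilibrium payoffs are unique and that the data spreads up to the lowest barrier $n^*$. The answers to Q1 and Q2 are therefore $m^*=n^*/N$ and $\Pi_N=A_1$.

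### B. Large markets

A family of markets, one for each $N$ and all with the same $\theta$, is *regular* if two conditions hold.

1. There are continuous functions $a,b$ on $[0,1]$ such that $a_n-a(n/N)\to0$ and $b_n-b(n/N)\to0$, uniformly in $n$.
2. There is a saturation level $\bar m\in(0,1]$ such that $v:=a-b$ is positive on $[0,\bar m)$. If $\bar m<1$, then $a=b=a(1)$ on $[\bar m,1]$.

Our results are expressed through the functions

$$h(m)=m^\theta(1-m)^{1-\theta},\qquad f(m)=v(m)h(m),\qquad \varphi(m)=\frac{1-2m}{2-2m}\,f(m),\tag{3}$$

the last being defined for $m<1$.

## III. Results

### A. General markets

**Theorem 1 (Threshold and scaling law).** *Consider a regular family.*

*(i) Suppose that $a(m)+b(m)>2a(1)$ for some $m$. Then there is $c>0$ such that $c\le m^*\le\bar m-c$ for all large $N$, and*

$$\Pi_N=\left(\frac{\Gamma(\theta)}{\Gamma(2\theta)}\,f(m^*)+o(1)\right)N^\theta .\tag{4}$$

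*In particular $\Pi_N$ has exact order $N^\theta$. If $n<n^*$ and $n\to\infty$, the sale made when there are $n$ holders has expected price $(1+o(1))\,\theta f(m^*)/h(n/N)$.*

*(ii) Suppose that $a(m)+b(m)<2a(1)$ for all $m\in[0,1]$, and that $a_n\ge a_N$ for all $n$. Then $n^*=N$ for all large $N$, and $\Pi_N=O(1)$.*

**A transition in the strength of rivalry.** Take $a_n=1-\beta n/N$ and $b_n=-\beta n/N$ with $\beta\ge0$, so that a fraction $\beta$ of each holder's edge is paid for by the market. For $\beta<1/2$, everyone obtains the data and the owner's profit is bounded. At $\beta=0$ this agrees with the conclusion of [4]. For $\beta>1/2$, the profit diverges as $N^\theta$.

**Origin of the exponent.** For $1\ll n\ll N$, a holder makes the next sale with probability $1/n$ and collects a share $\theta$ of the value of being a holder. That value is therefore multiplied by about $1+\theta/n$ at each step back in time. An edge of order one at a barrier of order $N$ is worth order $N^\theta$ to the first owner.

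### B. Zero-sum markets

In a zero-sum market $a_n+b_n=(1-2n/N)g_n$. If the edge is positive, a holder and an outsider are jointly ahead exactly when holders are a minority. This gives the fraction one half a role that does not depend on the game.

**Theorem 2 (Half of the market).** *Let the markets be zero-sum.*

*(a) Fix $N$ and payoffs with every $g_n>0$. Then $n^*<N/2$ for all sufficiently large $L$.*

*(b) Every regular family satisfies Theorem 1(i), and $\limsup m^*\le1/2$.*

*(c) Let the family be regular with $v(1/2)>0$. Put $m_1=1/2$, and let $m_{i+1}$ be the largest $m\le m_i$ with $\varphi(m)=f(m_i)$, as long as one exists. This sequence is finite. If no $f(m_i)$ is a local maximum value of $\varphi$ on $(0,1/2)$, then $m^*$ converges to its last term.*

**The value of a ban on resale.** Suppose that P1 can sell a block of $n-1$ copies before the meetings start, for any $n<N$ she chooses. She charges the price at which a player is indifferent between taking a copy and leaving it to someone else. This price is $A_n-B_n$ under free resale, and $g_n$ if all later sales are banned. Her best profits are

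$$\Lambda^{\rm free}_N=\max_{n<N}\,[A_n+(n-1)(A_n-B_n)],\qquad \Lambda^{\rm ban}_N=\max_{n<N}\,[a_n+(n-1)g_n].$$

**Theorem 3.** *In a regular zero-sum family with $v$ non-increasing, $\Lambda^{\rm ban}_N$ has order $N$ and*

$$\liminf_{N\to\infty}\Lambda^{\rm free}_N/\Lambda^{\rm ban}_N\ge3-2\sqrt2 .$$

*No larger constant holds for all such families and all $\theta$.*

For block sales in these markets, rivalry thus replaces legal protection up to a constant factor.

### C. The betting game

We now take the payoffs from the game of [5], recalled in Section V A. The players have a common prior and know who holds the data. The dataset is any random variable $S$ with finitely many values, for instance a string from an arbitrarily correlated process. Let $\rho=\Pr(\text{Heads}\mid S)$. We assume that $\rho$ lies in $(0,1)$ and is not constant. Define

$$U(x)=\frac{\mathbb E(\rho-x)_+}{x(1-x)},\qquad V(x)=\frac{\mathbb E(x-\rho)_+}{x(1-x)},\qquad U(1)=V(0)=0 .$$

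**Theorem 4.** *For each $n$ and $N$, select any Bayesian Nash equilibrium of the betting game in which players with the same information use the same strategy. The resulting family is regular and zero-sum, with $\bar m=\max\rho-\min\rho$. Its edge $v$ is non-increasing, and $v(m)$ is the unique number such that*

$$v(m)=U(\alpha+m)=V(\alpha)\quad\text{for some }\alpha\in[0,1-m].\tag{5}$$

*Hence Theorems 1(i), 2(b) and 3 apply to every such dataset.*

**Two examples.** For a coin with uniform prior on its bias, a public string of length $R$ and a full string of length $R_1$, we get $\bar m=(R_1-R)/(R_1+2)$. Thus $v(1/2)>0$ exactly when $R_1>2R+2$.

If $\rho=(1\pm\mu)/2$ with equal probabilities, then $v(m)=(\mu-m)_+/(1-m^2)$. Take $\mu=0.9$ and $\theta=1/2$. Then $\varphi\le 0.9/4<4/15=f(1/2)$, so $m^*\to1/2$ and $\Pi_N\sim\frac4{15}\sqrt{\pi N}$.

**Absence of a large-market limit.** When the market saturates before one half, the prefactor in (4) need not converge.

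**Theorem 5.** *Let the dataset be one past toss of a coin with uniform prior on its bias, with no public data. Select the betting equilibria that are also symmetric between Heads and Tails. For every $\theta\in(0,1)$, both $m^*$ and $\Pi_N/N^\theta$ have uncountably many limit points.*

For large $N$ divisible by three, the barriers just below saturation lie at distances $0,2,10,42,\dots$ from $N/3$. The distances grow by a factor close to four until they are of order $N$. The last barrier therefore retains the fractional part of $\log_4N$, an instance of discrete scale invariance [16].

## IV. Discussion

Under free resale, the price of data depends on where its diffusion is expected to stop. Rivalry creates such stopping points, because a pair that trades may set off sales that dilute them both. Bargaining then carries the edge at the stopping point back to the first owner.

The closest earlier approaches are the following.

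- **Resale without externalities.** Polanski [2] and Manea [3] relate prices to the structure of the trading network. Ali, Chen-Zion and Lillethun [4] bound the owner's profit in all Markovian equilibria on the complete network. They also construct a non-Markovian prepayment equilibrium that restores the profit attainable without resale. Our divergence needs no prepayment and occurs in a game with unique equilibrium payoffs.
- **Resale with externalities.** Muto [7,8] and Nakayama, Quintas and Muto [9] study groups of holders that do not want to resell, given the resales that would follow. Our barriers are a version of their idea of resale-proofness. Polanski [10] computes bargained prices in networks with externalities. The threat of further diffusion also protects innovators in [11,12]. We add the location of the barriers in large markets and the resulting laws for the owner's profit.
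- **Capitalization of resale.** That the price of a copy includes the revenue from further copies is due to Liebowitz [13] and Boldrin and Levine [14]. Jovanovic and Wang [15] study it for ideas that diffuse over time through random meetings. In our model nobody uses the data while it spreads, so none of its value comes from a head start.
- **Pricing in games of chance.** The game and the price bounds come from [5,6]. We replace the single sale to unaware competitors by unrestricted resale among aware ones.

The trading rules matter. Barriers rely on sales being observed and on every sale restarting the clock. We make no claim about secret sales, a fixed deadline, or infinite-horizon games. The boundary case $\max(a+b)=2a(1)$ is also not covered. Natural next steps are to allow the resale of substrings, to let sellers read the data before bargaining, and to restrict meetings to a sparse network.

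## V. Methods

### A. The betting game

Each player pays a unit fee and bets on Heads or Tails. Those who are right divide the pot $N$ equally, and the fees are returned if nobody is right. Holders bet Heads with probability $q(S)$ and outsiders with probability $\lambda$, independently given $S$. An equilibrium of this form exists, since every finite game has an equilibrium invariant under its symmetries [17]. The payoffs $a_n,b_n$ are expectations taken before $S$ is seen.

### B. Equilibrium of the resale market

Put $D_n=A_n-B_n$ and $W_n=(nA_n+kB_n)/N$, so that

$$A_n=W_n+\tfrac kN D_n,\qquad B_n=W_n-\tfrac nN D_n,\qquad D_N=0 .$$

For $n<N$ define

$$\kappa_n=\frac\theta k+\frac{1-\theta}n,\qquad r_n=\frac{(k-1)(n-1+2\theta)}{\theta n(k-1)+(1-\theta)k(n-1)},$$

$$\hat g_n=N\,\frac{\theta(W_{n+1}-b_n)+(1-\theta)(a_n-W_{n+1})}{\theta n+(1-\theta)k}.$$

The denominator of $r_n$ equals $nk(1-\kappa_n)$. Since $N\ge3$, we have $\kappa_n\le\bar\kappa:=1-\min(\theta,1-\theta)/2$ and $0\le r_n\le2/(1-\bar\kappa)$. Also $r_1=2$ and $r_{N-1}=0$. In a zero-sum market the next lemma gives $W_n=0$, and hence $\hat g_n=g_n$.

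**Lemma V.1.** *Equilibria exist and have unique continuation payoffs. At a barrier $n<N$ no sale occurs, $D_n=g_n$ and $W_n=w_n$. At any other $n$ a sale occurs with certainty, $W_n=W_{n+1}$, and*

$$D_n=(1-t)\,r_nD_{n+1}+t\,\hat g_n,\qquad t=\kappa_n^{\,j},\tag{6}$$

*for some $j\in\{1,\dots,L\}$. If $j<L$, in which case we call $n$ delayed, then*

$$2(k-1)D_{n+1}\le(k-n)D_n .\tag{7}$$

*Proof.* We use induction downwards in $n$ and upwards in $\ell$. Given the continuation payoffs, a meeting is an ultimatum game with reservation prices (1).

If $\Psi_{\max}\le\Psi_{\min}$, there is no sale. The values at $\ell$ then equal those at $\ell-1$, so there is no sale at any larger $\ell$ either. Otherwise the proposer names the responder's reservation price and it is accepted. The expected price is $P=\theta\Psi_{\max}+(1-\theta)\Psi_{\min}$, and

$$A_{n,\ell}=A_{n+1}+\frac Pn,\qquad B_{n,\ell}=\frac{A_{n+1}-P}{k}+\frac{k-1}{k}B_{n+1}.$$

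Sales therefore occur exactly at $\ell=1,\dots,j$ for some $j\in\{0,\dots,L\}$, and $j=0$ is equivalent to (2).

For $1\le\ell\le j$, the last display shows that the mean value is $W_{n+1}$ and that the difference $D_{n,\ell}=A_{n,\ell}-B_{n,\ell}$ is

$$D_{n,\ell}=\frac{k-1}kD_{n+1}+\frac N{nk}P.\tag{8}$$

Write

$$P=(2\theta-1)(A_{n+1}-W_{n+1})+\theta(W_{n+1}-B_{n,\ell-1})+(1-\theta)(A_{n,\ell-1}-W_{n+1}).$$

The first term is $(2\theta-1)(k-1)D_{n+1}/N$. The other two add up to $(\theta n+(1-\theta)k)\,x/N$, where $x=\hat g_n$ if $\ell=1$ and $x=D_{n,\ell-1}$ if $\ell\ge2$. Thus $D_{n,\ell}=(1-\kappa_n)r_nD_{n+1}+\kappa_nx$, and iteration gives (6).

If $j<L$, the absence of a sale at $\ell=j+1$ means that $2A_{n+1}\le A_n+B_n$. This is (7). ∎

### C. Summary of the procedure

1. Start from $A_N=B_N=a_N$.
2. For $n=N-1,\dots,1$, test (2) and compute $A_n,B_n$ by Lemma V.1.
3. Read off the lowest barrier $n^*$ and the profit $\Pi_N=A_1$.

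To follow this recursion for large $N$, we multiply $D_n$ by a weight that makes it almost constant between barriers.

## Appendix A: General markets

Throughout the appendices, states may depend on $N$ and limits may be taken along subsequences. The constants $C$ do not depend on $N$, $n$ or $L$. We write $n^+$ for the lowest barrier that is at least $n$, so that $W_n=w_{n^+}$. In this appendix the family is regular, and $w(m)=ma(m)+(1-m)b(m)$.

### 1. Calculation of the weights

For $n<N$ let

$$\gamma_n=\frac1N\,\frac{\Gamma(n-1+2\theta)}{\Gamma(n-1+\theta)}\,\frac{\Gamma(k+1-\theta)}{\Gamma(k)} .$$

Define $h_1=\gamma_1$ and $h_{n+1}=r_nh_n$. In particular $h_N=0$.

**Lemma A.1.** *For $n<N$, the ratio $h_n/h(n/N)$ is bounded above and below by positive constants, and it tends to one when $n,k\to\infty$. Moreover $h_n-h(n/N)\to0$ uniformly, and $h_1\sim N^{-\theta}\,\Gamma(2\theta)/\Gamma(\theta)$.*

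*Proof.* The denominator of $r_n$ is $(n-1+\theta)(k-\theta)-\theta(1-\theta)$. For $n\le N-2$ this gives

$$r_n=\frac{\gamma_{n+1}}{\gamma_n}\cdot\frac1{1-\varepsilon_n},\qquad \varepsilon_n=\frac{\theta(1-\theta)}{(n-1+\theta)(k-\theta)}\le\frac1{nk}.$$

Since $\sum_n1/(nk)=O(\log N/N)$, we have $h_n/\gamma_n\to1$ uniformly. All the claims now follow from $\Gamma(x+s)/\Gamma(x)=x^s(1+O(1/x))$. ∎

### 2. An almost conserved quantity

Put $Y_n=h_nD_n$. At barriers, $Y_n=f(n/N)+o(1)$ uniformly. Elsewhere (6) gives

$$Y_n=(1-t)Y_{n+1}+t\,h_n\hat g_n .\tag{9}$$

The $\hat g_n$ are bounded, so $|Y_n|\le C$ and $|D_n|\le CN$.

**Lemma A.2.** *Let $n$ not be a barrier. If $n$ is not delayed, then $|Y_n-Y_{n+1}|\le C\bar\kappa^N$. If $n$ is delayed, then $Y_n$ and $Y_{n+1}$ are at most $Ch_n\kappa_n$. The latter bound is $o(1)$ uniformly, and it is $O(N^{-\theta})$ for $n\le N/2$.*

*Proof.* The first claim follows from (9), since $t\le\bar\kappa^L$ and $L\ge N$.

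For delayed $n$ we show that $D_{n+1}\le C\kappa_n$. We may assume $D_{n+1}>0$, so that $n\le N-2$. Substituting (6) into (7) gives

$$(1-t)\,[2(k-1)-(k-n)r_n]\,D_{n+1}+2t(k-1)D_{n+1}\le t(k-n)\hat g_n .$$

The square bracket equals

$$\frac{N(n-1)(k-1)}{\theta n(k-1)+(1-\theta)k(n-1)} .$$

For $n\ge2$ it is at least $N/2$, so $D_{n+1}\le2t|\hat g_n|/(1-t)\le C\kappa_n$. For $n=1$ it vanishes, so $D_2\le\hat g_1/2\le C\kappa_1$.

Hence $Y_{n+1}=r_nh_nD_{n+1}\le Ch_n\kappa_n$. Equation (9) and $t\le\kappa_n$ give the same bound for $Y_n$. Finally, Lemma A.1 gives $h_n/n\le CN^{-\theta}$ and $h_n/k\le CN^{\theta-1}$, and $\kappa_n\le1/n$ when $n\le N/2$. ∎

**Lemma A.3.** *Suppose that $n^+/N\to m'$. Then $\limsup Y_n\le f(m')$. If $f(m')>0$, then $Y_n\to f(m')$ and eventually no state in $[n,n^+)$ is delayed. In a zero-sum family, $Y_n\to f(m')$ in every case.*

*Proof.* If no state in $[n,n^+)$ is delayed, then $Y_n=Y_{n^+}+O(N\bar\kappa^N)\to f(m')$.

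Suppose instead that delayed states occur along a subsequence. Lemma A.2 at the highest one gives $Y_{n^+}\le o(1)$, so $f(m')=0$. At the lowest one it gives $Y_n\le o(1)$.

In a zero-sum family, (9) expresses $Y_n$ as a convex combination of $0$ and the numbers $h_ig_i\ge-o(1)$. This supplies the missing lower bound. ∎

### 3. Proof of Theorem 1(i)

By continuity, there is $m_0\in(0,\bar m)$ with $a(m_0)+b(m_0)>2a(1)$. Let $n_0=\lfloor m_0N\rfloor$.

*Step 1: there is a barrier below saturation.* Suppose that $n_0^+/N\to m'\ge\bar m$ along a subsequence. Then $n_0$ is eventually not a barrier. We have $w(m')=a(1)$ and $f(m')=0$. Lemmas A.1 and A.3 give $D_{n_0+1}\le o(1)$, so $A_{n_0+1}\le a(1)+o(1)$. But then $n_0$ satisfies (2), a contradiction. Hence $n^*\le n_0^+\le(\bar m-c)N$ for some $c>0$ and all large $N$.

*Step 2: there is no barrier near zero.* Suppose that $m^*\to0$ along a subsequence, and fix $\delta\in(0,m_0)$. Let $n$ be the highest barrier not exceeding $\delta N$, and let $n'$ be the next barrier above it. Along a further subsequence, $n/N\to m\le\delta$ and $n'/N\to m'\in[\delta,\bar m-c]$. Multiplying (2) by $h_{n+1}$ and using Lemma A.3, we get

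$$h(m)\,[a(m)+b(m)-2w(m')]\ge2(1-m)\,v(m')\,h(m')>0 .$$

Now let $\delta\to0$. The left side tends to zero, so $f(m')\to0$. Since $m'\le\bar m-c$, this forces $m'\to0$. As $h$ increases near zero, eventually $h(m')\ge h(m)>0$. Dividing by $h(m)$ and using $w(0)=b(0)$, we obtain $v(0)\ge2v(0)$ in the limit. This contradicts $v(0)>0$.

*Step 3: profit and prices.* By Steps 1 and 2, $f(m^*)$ stays away from zero. Lemma A.3 gives $Y_n=f(m^*)+o(1)$ uniformly for $n\le n^*$, with no delayed states. Equation (4) follows from $\Pi_N=W_1+(1-1/N)Y_1/h_1$ and Lemma A.1.

By (6) and (8), the expected price at $n<n^*$ is, up to an exponentially small error,

$$\frac{nk}N\left(r_n-\frac{k-1}k\right)D_{n+1}=\frac{\theta(k-1)}{k(1-\kappa_n)}\cdot\frac{Y_{n+1}}{h_{n+1}} .$$

Since $k\ge cN$, this has the stated form when $n\to\infty$. ∎

### 4. Proof of Theorem 1(ii)

For large $N$ we have $a_n+b_n<2a_N$ for all $n<N$, and hence $b_n<a_N\le a_n$.

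Suppose that $W_{n+1}=a_N$ and $D_{n+1}\ge0$, as is true for $n=N-1$. Then (2) fails and $\hat g_n\ge0$. Lemma V.1 gives $W_n=a_N$ and $D_n\ge0$. By induction, $n^*=N$.

At a delayed state $n>N/2$, inequality (7) forces $D_n=0$. At a delayed state $n\le N/2$, Lemma A.2 gives $Y_n\le CN^{-\theta}$. Also $Y_N=0$, and every other step changes $Y$ by at most $C\bar\kappa^N$. Thus $0\le Y_1\le CN^{-\theta}$, and $\Pi_N=O(1)$. ∎

## Appendix B: Zero-sum markets

Here $W_n=0$, and (2) becomes

$$(k-n)g_n\ge2(k-1)D_{n+1}.\tag{10}$$

### 1. Calculation of the barriers

**Lemma B.1.** *In a regular zero-sum family, let $n/N\to m<1$ and $n^+/N\to m'$. Then $\varphi(m)\le f(m')$, with equality if $n-1$ is a barrier. Consequently, every limit $m$ of rescaled barriers satisfies $m\le1/2$ or $f(m)=0$.*

*Proof.* For $k\ge2$, condition (10) reads $\varphi_n\ge Y_{n+1}$, where

$$\varphi_n=\frac{h_{n+1}(k-n)g_n}{2(k-1)}\to\varphi(m).$$

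If $n$ is a barrier, then $m'=m$, and $\varphi\le f$ by (3). If it is not, then $\varphi_n<Y_{n+1}\to f(m')$ by Lemma A.3. If $n-1$ is a barrier, we also have $\varphi_{n-1}\ge Y_n\to f(m')$, which gives equality.

A limit $m<1$ of rescaled barriers therefore has $\varphi(m)\ge0$. Together with $f(1)=0$, this proves the last claim. ∎

### 2. Proof of Theorem 2

(a) Lemma V.1 and induction give $D_n>0$ for all $n<N$. Both barriers below $N$ and delayed states satisfy (7). For $N/2\le n<N$, the left side of (7) is non-negative and the right side is non-positive. They cannot both vanish, because $k=n$ implies $k\ge2$ and $D_{n+1}>0$.

So no such state is a barrier or delayed, whatever the value of $L$. By (6), $D_n\to0$ for all $n\ge N/2$ as $L\to\infty$. Hence $\lceil N/2\rceil-1$ satisfies (10) for large $L$.

(b) We have $a(0)+b(0)=v(0)>0=2a(1)$, so Theorem 1(i) applies. The function $f$ is positive at every limit point of $m^*$. By Lemma B.1, every such point is at most $1/2$.

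(c) Since $\varphi\le f/2$, we have $f(m_{i+1})\ge2f(m_i)$, so the sequence is finite.

Take $m\in(0,1/2)$. Then $\varphi(m)>0$, and Lemma B.1 shows that all limit points of $\lceil mN\rceil^+/N$ lie in $[m,1/2]$. Letting $m\uparrow1/2$ gives barriers $n_1$ with $n_1/N\to1/2$.

Suppose that we have barriers $n_i$ with $n_i/N\to m_i$. Any limit point $m$ of the rescaled next lower barrier satisfies $\varphi(m)=f(m_i)$. If $m_i$ is the last term, there is therefore no lower barrier for large $N$, and we are done.

Otherwise every such limit point is at most $m_{i+1}$. We have $\varphi<f(m_i)$ on $(m_{i+1},m_i]$, and $m_{i+1}$ is not a local maximum of $\varphi$. So there are points $m<m_{i+1}$, arbitrarily close to $m_{i+1}$, with $\varphi(m)>f(m_i)$. For each of them, Lemma B.1 forces a barrier in $[mN,n_i)$ for large $N$. The next lower barrier thus exists, and its rescaled position tends to $m_{i+1}$. ∎

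### 3. Proof of Theorem 3

The two profits equal $(1-1/N)\max_n nD_n$ and $(1-1/N)\max_n ng_n$. Hence $\Lambda^{\rm ban}_N/N\to m^\circ v(m^\circ)>0$, where $m^\circ$ maximizes $mv(m)$.

If $m^\circ>1/2$, then $v(1/2)\ge v(m^\circ)>0$. The construction of the barriers $n_1$ above used only $v(1/2)>0$. They give $n_1D_{n_1}/N\to v(1/2)/2\ge m^\circ v(m^\circ)/2$, which is enough.

If $m^\circ\le1/2$, let $x=2-\sqrt2$, $m=xm^\circ$ and $n=\lfloor mN\rfloor$. Lemmas A.3 and B.1 give $\liminf Y_n\ge\varphi(m)$. Since $m\le x/2$ and $v(m)\ge v(m^\circ)$,

$$\liminf\frac{nD_n}N\ge mv(m)\frac{1-2m}{2-2m}\ge\frac{x(1-x)}{2-x}\,m^\circ v(m^\circ)=(3-2\sqrt2)\,m^\circ v(m^\circ).$$

For sharpness, fix $c\in(3-2\sqrt2,1)$ and a small $\delta>0$. Let $v$ equal $1$ on $[0,1/2-\delta]$ and $c$ on $[1/2,1]$, with linear interpolation. Set $g_n=v(n/N)$.

The maximum of $m(1-2m)/(2-2m)$ on $[0,1/2]$ is $(3-2\sqrt2)/2$. For $\theta$ close to one we therefore have $\varphi<c/2=f(1/2)$, and Theorem 2(c) gives $m^*\to1/2$.

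By the proof of Theorem 2(a), there are no barriers or delayed states in $[N/2,N)$. So $D_n=o(1)$ uniformly on that range. For $n<N/2$, Lemmas A.3 and A.1 give $Y_n\le c/2+o(1)$ and $n/(Nh_n)\le1+o(1)$, uniformly. Thus $\limsup\Lambda^{\rm free}_N/\Lambda^{\rm ban}_N\le c/(1-2\delta)$. ∎

## Appendix C: The betting game

### 1. Calculation of $v$ and proof of Theorem 4

The quantity $(\rho-x)/(x(1-x))=\rho/x-(1-\rho)/(1-x)$ decreases in $x$. So $U$ is non-increasing and $V$ is non-decreasing. If $\alpha<\alpha'$ both satisfy $U(\alpha+m)=V(\alpha)$, then

$$V(\alpha)\le V(\alpha')=U(\alpha'+m)\le U(\alpha+m)=V(\alpha).$$

The value in (5) is therefore unique.

Take any sequence of equilibria with $1\le n<N$ and $n/N\to m$. Pass to a subsequence along which the strategies converge to $q(s)$ and $\lambda$. Put $\alpha=(1-m)\lambda$ and $z(s)=\alpha+mq(s)$.

Given $S=s$, let $M$ count a player's opponents who bet Heads. Her gross return from Heads is

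$$\rho\,\mathbb E\frac N{1+M}+(1-\rho)\Pr(M=N-1),$$

and the return from Tails is symmetric. If $z(s)>0$, Hoeffding's inequality gives $\mathbb E[N/(1+M)]\to1/z(s)$. If $z(s)=0$, this expectation diverges by Jensen's inequality.

Suppose that $z(s)=0$ for some $s$. Heads is then eventually strictly better at $s$, so $q(s)=1$. This forces $m=\lambda=0$, so $z$ vanishes for every $s$. Outsiders then strictly prefer Heads, which contradicts $\lambda=0$. The case $z(s)=1$ is symmetric, so $0<z<1$.

The refund terms therefore vanish in the limit. For holders and outsiders alike, the advantage of Heads over Tails given $S$ tends to

$$e=\frac{\rho-z}{z(1-z)} .$$

Holders have $q=1$ where $e>0$ and $q=0$ where $e<0$. Thus $z$ is the point of $[\alpha,\alpha+m]$ nearest to $\rho$, and $\mathbb Ee_+=U(\alpha+m)$ and $\mathbb Ee_-=V(\alpha)$.

If $\mathbb Ee>0$, then $\lambda=1$ and $\mathbb Ee_+=U(1)=0$, which is impossible. The case $\mathbb Ee<0$ is symmetric. Hence $\mathbb Ee=0$, so $\alpha$ solves (5), and

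$$g_n\to\mathbb E[(q-\lambda)e]=\mathbb Ee_+=v(m).$$

This holds along every sequence with $n/N\to m$. A diagonal argument shows that $v$ is continuous, and compactness makes the convergence uniform. The game is zero-sum, so $a=(1-m)v$ and $b=-mv$.

We have $v(m)=0$ exactly when an interval of length $m$ in $[0,1]$ contains all values of $\rho$. This identifies $\bar m$. Finally, let $m<m'$ have solutions $\alpha,\alpha'$. Either $\alpha'\le\alpha$ or $\alpha'+m'>\alpha+m$. Monotonicity of $V$ or of $U$, respectively, gives $v(m')\le v(m)$. ∎

### 2. Calculation of the edge for a single toss

Let $N$ be a large multiple of three. The side that came up in the past toss, the *favorite*, has probability $2/3$. Outsiders bet on each side with probability $1/2$, and holders bet on the favorite with probability $q$. Theorem 4 gives $v(m)=(1/3-m)_+/(1-m^2)$. We label a state by the half-integer $u=N/3-n+1/2$.

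**Lemma C.1.** *Uniformly in the stated ranges,*

$$g_n=\frac{9u}{8N}\left(1+O(u/N)\right)\quad(N/6\le n\le N/3),\qquad g_n=-\frac{1+o(1)}{8n}\quad(N/3<n<N).$$

*Proof.* Let $I$ be a holder's expected advantage from betting on the favorite. Including refunds, her advantage strictly decreases with the number of opponents on the favorite. So $I$ strictly decreases in $q$ for $n\ge2$, and at $q=1$ it decreases in $n$. It is positive at $q=1/2$. The equilibrium therefore has $q=1$ if $I\ge0$ at $q=1$, and has $I=0$ otherwise.

Single out one holder and one outsider. Let $M$ now count the other $N-2$ players who bet on the favorite. The two payoffs differ only when the two bets differ, so

$$g_n=\left(q-\tfrac12\right)J,\qquad J=\mathbb E\left[\frac{2N/3}{1+M}-\frac{N/3}{N-1-M}\right].$$

Averaging $I$ over the outsider's bet gives, apart from refund terms,

$$J-I=\frac N2\,\mathbb E\left[\frac{2/3}{(1+M)(2+M)}-\frac{1/3}{(N-1-M)(N-M)}\right].$$

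Whenever $\mathbb EM/N\to2/3$, Hoeffding's inequality makes the refund terms exponentially small and yields

$$N(J-I)\to-3/4 .\tag{11}$$

Now take $q=1$ and $m=n/N\in[1/6,1/2]$. Then $M=n-1+X$ with $X\sim\mathrm{Bin}(k-1,1/2)$. We have $\mathbb E[1/(k-X)]=2(1-2^{-k})/k$. Expanding $1/(n+X)$ about its mean gives

$$J=\frac{2(1/3-m)}{1-m^2}+\frac8{3(1+m)^3N}+O(N^{-2})=\frac{9u}{4N}\left(1+O(|u|/N)\right).$$

By (11), at $q=1$ we have $NI\to15/8$ for $n=N/3$ and $NI\to-3/8$ for $n=N/3+1$. Monotonicity in $n$ shows that $q=1$ for all $n\le N/3$, which proves the first formula. It also shows that $I=0$ in equilibrium for all $n>N/3$.

In that range, the preceding subsection shows that the fraction of bets on the favorite tends to $2/3$. Hence $q-1/2\sim N/(6n)$, and (11) gives the second formula. ∎

### 3. Proof of Theorem 5

*Step 1: every $n\ge N/3$ is a barrier.* We argue downwards from $N$. If $n\ge k$, the left side of (10) is non-negative and the right side is non-positive. If $N/3<n<k$, then (10) holds because $D_{n+1}=g_{n+1}<0$ and $g_n/g_{n+1}\to1$. At $n=N/3$, the left side is positive and the right side is negative.

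*Step 2: the barriers just below $N/3$.* Fix a small $\delta>0$. Consider a barrier with label $u\in[1/2,\delta N]$ and edge $g$, and the states with labels $u'\in(u,7u]$.

At these states $r_n=1+O(1/N)$, $\kappa_n=O(1/N)$ and $g_n=O(g)$. Until the next barrier is reached, (6) therefore gives $D_n=g(1+O(u/N))$. Also $2(k-1)/(k-n)=4(1+O(u/N))$. By Lemma C.1, condition (10) becomes

$$u'\ge4u\,(1+O(u/N)).$$

Let $u_0=1/2<u_1<\cdots$ label the successive barriers. For small $\delta$ and $u_i\le\delta N$, we obtain

$$u_{i+1}\ge3u_i,\qquad \log\frac{u_{i+1}}{4u_i}=O\!\left(\frac1{u_i}+\frac{u_i}N\right).$$

For fixed $i$ and large $N$ we have exactly $u_{i+1}=4u_i+1/2$, because $4u_i$ is an integer and $u_{i+1}$ is a half-integer. Then $u_i=\frac23\,4^i-\frac16$. Summing the errors from any fixed $i_0$ onwards gives, for large $N$,

$$\log_4u_i=i+\log_4\tfrac23+O(4^{-i_0}+u_i/N)\qquad(i\ge i_0,\ u_i\le\delta N).$$

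Suppose that $\log_4N\to\tau$ modulo one, and that $m\in(1/3-\delta,1/3)$ is a limit of rescaled barriers. Letting $N\to\infty$ and then $i_0\to\infty$, we find

$$\operatorname{dist}\left(\tau+\log_4(\tfrac13-m)-\log_4\tfrac23,\ \mathbb Z\right)\le C\left(\tfrac13-m\right).\tag{12}$$

*Step 3: the lowest barrier determines $\tau$.* On $(0,1/3)$,

$$(\log f)''=-\frac1{(1/3-m)^2}-\frac\theta{m^2}+\frac\theta{(1-m)^2}+\frac1{(1+m)^2}<0 .$$

Since $f$ vanishes at both ends, it strictly increases and then strictly decreases on this interval.

Given any $\tau\in[0,1)$, choose multiples of three with $\log_4N\to\tau$ modulo one. By Theorem 1 and a diagonal argument, we may assume that $m^*\to x_0\in(0,1/3)$ and that the successive rescaled barriers above it converge to $x_1,x_2,\dots$.

Lemma B.1 gives, inductively, $f(x_{i+1})=\varphi(x_i)\in(0,f(x_i)/2]$. This equation has exactly one solution with $x_{i+1}\ge x_i$, and that solution is below $1/3$. So $x_0$ determines the whole sequence. Moreover $f(x_i)\to0$, so $x_i\uparrow1/3$. Applying (12) to $x_i$ and letting $i\to\infty$ shows that $x_0$ determines $\tau$.

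Different values of $\tau$ thus give different limit points of $m^*$. Since $f$ is at most two-to-one on $(0,1/3)$, equation (4) shows that $\Pi_N/N^\theta$ also has uncountably many limit points. ∎

## References

[1] K. J. Arrow, Economic welfare and the allocation of resources for invention, in *The Rate and Direction of Inventive Activity* (Princeton University Press, 1962).

[2] A. Polanski, A decentralized model of information pricing in networks, J. Econ. Theory **136**, 497 (2007).

[3] M. Manea, Bottleneck links, essential intermediaries, and competing paths of diffusion in networks, Theor. Econ. **16**, 1017 (2021).

[4] S. N. Ali, A. Chen-Zion and E. Lillethun, Reselling information, Games Econ. Behav. **148**, 23 (2024).

[5] P. Casaburi, G. Piccioli and P. Vivo, A game-theoretic principle for pricing data as a commodity, arXiv:2510.07101.

[6] L. Gamberi, A. Annibale and P. Vivo, Price of information in games of chance: a statistical physics approach, arXiv:2310.17251.

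[7] S. Muto, An information good market with symmetric externalities, Econometrica **54**, 295 (1986).

[8] S. Muto, Resale-proofness and coalition-proof Nash equilibria, Games Econ. Behav. **2**, 337 (1990).

[9] M. Nakayama, L. Quintas and S. Muto, Resale-proof trades of information, Econ. Stud. Q. **42**, 292 (1991).

[10] A. Polanski, Communication networks, externalities, and the price of information, RAND J. Econ. **50**, 481 (2019).

[11] J. J. Anton and D. A. Yao, Expropriation and inventions: appropriable rents in the absence of property rights, Am. Econ. Rev. **84**, 190 (1994).

[12] M. Baccara and R. Razin, Bargaining over new ideas, J. Eur. Econ. Assoc. **5**, 1095 (2007).

[13] S. J. Liebowitz, Copying and indirect appropriability: photocopying of journals, J. Polit. Econ. **93**, 945 (1985).

[14] M. Boldrin and D. K. Levine, Perfectly competitive innovation, J. Monet. Econ. **55**, 435 (2008).

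[15] B. Jovanovic and Z. Wang, Idea diffusion and property rights, NBER Working Paper 28019 (2020, revised 2023).

[16] D. Sornette, Discrete-scale invariance and complex dimensions, Phys. Rep. **297**, 239 (1998).

[17] J. Nash, Non-cooperative games, Ann. Math. **54**, 286 (1951).
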